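# Finding Communities From Link Structures With Stable Algorithms: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how stable a link analysis algorithm can be if it has to find a community that counting links cannot find. The *sensitivity* of an algorithm with weights in $[0,1]$ is the largest $L_1$ change in its output that one link can cause, on any graph with $N$ pages. We plant a community containing a fraction $p<1/2$ of the pages in a sparse block model. Every page has the same expected degree $d$, a large constant, and the signal-to-noise ratio is $4p(1-p)\,\alpha\ln d$. For $0<\alpha<1$, the least sensitivity with which the community can be found is $N^{(1-\alpha)/(2-\alpha)\pm\varepsilon}$, where $\varepsilon\to0$ as $d\to\infty$. For $\alpha>1$, sensitivity $1$ suffices. The lower bound applies to every algorithm. The matching algorithms are deterministic and label-independent. They use the model parameters, and we do not bound their running time. The same exponent governs the rank stability of randomized rankings.

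**Keywords:** link analysis, stability, rank stability, locality, sensitivity, block model, threshold.

## 1 Introduction

Borodin, Roberts, Rosenthal and Tsaparas [2] observed two kinds of behavior among link analysis algorithms. Ranking by in-degree is stable, but it ignores how the pages are organized into communities. Kleinberg's algorithm [11] responds to that organization, but a few links can move all of its weight. Their examples concern particular algorithms, and leave open whether the conflict is inherent. Must an algorithm that uses the global structure of the graph be less stable than counting links? If so, by how much?

We answer both questions in a standard model where global structure is the only source of information. A community of pages link preferentially to each other, while the neighborhood of a member looks like that of any other page. Let $N$ be the number of pages, and let the average degree $d$ be a large constant. We measure the strength of the community by a parameter $\alpha$, proportional to the signal-to-noise ratio divided by $\ln d$.

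There is a threshold at $\alpha=1$. Above it, the community can be found by an algorithm whose weights change by at most $1$ in total when any link of any graph is altered. Below it, every algorithm with a constant advantage over guessing must let one link move a total weight of about

$$N^{(1-\alpha)/(2-\alpha)},$$

and this exponent is attained, up to an error that vanishes as $d$ grows. Without a stability requirement, a constant signal-to-noise ratio is enough to find the community. Bounded sensitivity therefore costs a factor of order $\ln d$ in signal. As in [2], an algorithm is any function from graphs to weight vectors, so these results do not concern running time.

The exponent has a simple explanation. Call a page *ambiguous* if its neighbors give equal support to membership and non-membership. About a fraction $d^{-\alpha/2}$ of the pages are ambiguous. Two random pages are thus joined by a path of ambiguous pages of length about $r=\ln N/\ln d^{1-\alpha/2}$. We show that a successful algorithm must pass influence along such paths, losing at most a factor of about $\sqrt d$ at each step. A link then has influence $d^{-r/2}=N^{-1/(2-\alpha)}$ on an average page.

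Section 3 states the result, and Section 4 proves the lower bound. Sections 5–7 construct the algorithms. Section 8 treats rank stability and locality.

## 2 Previous Work

### 2.1 Stability of Link Analysis

Stability, rank stability, locality and label-independence were defined in [2]. Ng, Zheng and Jordan [18] gave perturbation bounds for Kleinberg's algorithm and PageRank. Lempel and Moran [13] proved rank instability results on authority-connected graphs. Donato, Leonardi and Tsaparas [7] found a class of random graphs on which Kleinberg's algorithm is stable, but there it is also similar to in-degree. These results concern given algorithms, and do not identify the best stability possible for a task.

### 2.2 Sensitivity of Graph Algorithms

Varma and Yoshida [21] began a general study of the sensitivity of graph algorithms. Upper bounds are known for spectral clustering [19] and for cut problems [14, 21]. Fleming and Yoshida [8] proved polynomial lower bounds for approximation problems on specially constructed instances. Yu and Zadik [22] proved lower bounds against noise-stable estimators, for problems in which a little noise makes the optimal error jump. Our lower bound needs no such jump.

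### 2.3 Block Models

Two equal communities can be partly recovered exactly when the signal-to-noise ratio exceeds $1$, the Kesten–Stigum threshold [15, 16, 17]. The model with unequal communities and equal degrees is studied in [3]. For equal communities, recovery above the threshold survives adversarial changes to a small constant fraction of the edges [6], even with nearly optimal accuracy [10]. Robustness of that kind bounds the effect of many changes together. It does not give a constant bound on the effect of each change, which is the requirement studied here.

We use the zero-bias transformation of Goldstein and Reinert [9], and the norm bounds of Le, Levina and Vershynin [12] and of Bilu and Linial [1]. Lemma 7 combines the monotonicity theorem of Topkis [20] with the principle of Crandall and Tartar [5] that order preservation turns control of total mass into $L_1$ control. Integrating parametric minimum cuts is familiar from total variation denoising [4].

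## 3 Stability and Planted Communities

Fix $0<p<1/2$ and $\alpha>0$, and let $d$ be large. Put

$$q=1-p,\qquad g=2\sqrt{pq\,\alpha\, d\ln d},\qquad b=g/(pq).$$

Each of the $N$ pages joins the community $C$ independently with probability $p$. The *label* of page $v$ is $s_v=q$ if $v\in C$, and $s_v=-p$ otherwise. Given the labels, the numbers of hyperlinks from $u$ to $v$, for $u\ne v$, are independent Poisson variables with means

$$\frac{d+b\,s_us_v}{2N}.$$

The graph $G$ contains the link $u\to v$ if this number is positive. Since $\mathbf E s_v=0$, the expected in-degree and out-degree of a page tend to $d/2$, whatever its label. The usual signal-to-noise ratio is $g^2/d=4pq\,\alpha\ln d$.

An *algorithm* $\mathcal A$ maps each directed graph on the $N$ pages to a vector in $[0,1]^N$. It is *label-independent* if it commutes with renaming the pages.

**Definition 1** *The sensitivity of $\mathcal A$ is the maximum of $\|\mathcal A(G)-\mathcal A(G')\|_1$ over all pairs of graphs that differ in one link.*

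Up to rescaling of the weights, the $L_\infty$ stability of [2] asks for sensitivity $o(N)$. For comparison, one link changes the vector of in-degrees by exactly $1$.

**Definition 2** *The error of $\mathcal A$ is $\mathbf E\|\mathcal A(G)-\mathbf 1_C\|_1/N$. Its advantage is*

$$\operatorname{adv}(\mathcal A)=\frac1N\sum_v\Big(\mathbf E[\mathcal A(G)_v\mid v\in C]-\mathbf E[\mathcal A(G)_v\mid v\notin C]\Big)=\frac{\mathbf E\langle \mathcal A(G),s\rangle}{pqN}.$$

An algorithm that ignores the graph has advantage $0$. An algorithm with error $\varepsilon$ has advantage at least $1-\varepsilon/p$. For $\alpha\le1$, write

$$\gamma=\frac{1-\alpha}{2-\alpha}.$$

**Theorem 1** *Fix $0<p<1/2$, $\alpha>0$ and $\varepsilon>0$. For every sufficiently large $d$, and all $N$ sufficiently large in terms of $d$, the following hold.*

*(a) If $\alpha<1$, every algorithm with sensitivity at most $N^{\gamma-\varepsilon}$ has advantage at most $N^{-c}$, where $c=c(\alpha,\varepsilon)>0$.*

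*(b) If $\alpha>1$, there is a label-independent algorithm with error at most $\varepsilon$ and sensitivity at most $1$.*

*(c) If $\alpha\le1$, there is a label-independent algorithm with error at most $\varepsilon$ and sensitivity at most $N^{\gamma+\varepsilon}$.*

In the proofs we choose auxiliary constants first, then $d$, and then $N$. Constants in $O(\cdot)$ do not depend on $d$ or $N$. Unless stated otherwise, $o(\cdot)$ refers to $d\to\infty$, with $N$ large in terms of $d$. For a matrix, $\|\cdot\|$ is the spectral norm.

## 4 A Lower Bound for All Algorithms

We prove Theorem 1(a). We may assume $\varepsilon\le\gamma$. Let $\mathcal A$ have sensitivity at most $\sigma=N^{\gamma-\varepsilon}\ge1$.

In this section $G$ denotes the undirected multigraph of hyperlinks. The pair $uv$ has Poisson multiplicity with mean $(d+bs_us_v)/N$. Let $F_v(G)$ be the expected weight of $v$ when the edges are given independent uniform directions. Write $D_eH(G)=H(G+e)-H(G)$, and define

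$$X(G,v,u)=\frac1N\sum_{w\ne u}|D_{uw}F_v(G)|\in[0,1].$$

This is the influence on $v$ of a random new edge at $u$. Since $\sum_v|D_eF_v|\le\sigma$,

$$N^{-2}\sum_{v,u}\mathbf E X(G,v,u)\le\sigma/N. \tag{1}$$

### 4.1 Influence Along a Path

For a set $U$ of pages, let $\mathbf E_U$ refer to the model in which the labels in $U$ are instead independent and uniform on the interval $[-p,q]$. This is how we make pages ambiguous.

Below, $\pi=(u_1,\dots,u_r)$ ranges over sequences of distinct pages, and also denotes the set of these pages. Put $e_i=u_iu_{i+1}$, and $e_I=\sum_{i\in I}e_i$ for $I\subseteq\{1,\dots,r-1\}$. Let

$$X_I=N^{-r}\sum_\pi\mathbf E_\pi X(G+e_I,u_1,u_r).$$

**Lemma 1** *For $2\le r<N$, we have $pq\operatorname{adv}(\mathcal A)\le(2g)^r\big(\max_IX_I+r^2/N\big)$.*

**Proof:** Let $H$ be a bounded function of the graph, let $u\notin U$, and let $f(t)$ be the expectation of $H$ under $\mathbf E_U$ when $s_u$ is set to $t$. Then

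$$\mathbf E_U[s_uH]=pq\,(f(q)-f(-p))=pq\int_{-p}^qf'(t)\,dt.$$

The derivative of a Poisson expectation with respect to the mean of the pair $e$ is the expectation of $D_eH$. The interval has length $1$ and $pqb=g$, so

$$\mathbf E_U[s_uH]=\frac gN\sum_{w\ne u}\mathbf E_{U\cup\{u\}}[s_wD_{uw}H]. \tag{2}$$

Define

$$\Sigma_j=\frac1N\Big(\frac gN\Big)^{j-1}\sum_{u_1,\dots,u_j\text{ distinct}}\mathbf E_{\{u_1,\dots,u_{j-1}\}}\big[s_{u_j}D_{e_1}\cdots D_{e_{j-1}}F_{u_1}\big].$$

Thus $\Sigma_1=pq\operatorname{adv}(\mathcal A)$. Apply (2) to $\Sigma_j$ with $u=u_j$. The terms in which $w$ is a new page sum to $\Sigma_{j+1}$. The remaining terms total at most $j(2g)^j/N$ in absolute value. Finally, expanding the first $r-1$ differences gives $|\Sigma_{r+1}|\le g^r\sum_IX_I$. □

### 4.2 Hiding the Path

To compare $X_I$ with (1), we show that a long path of ambiguous pages can be planted at little cost in likelihood.

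Fix $0<\eta<1/10$ and an integer $k\ge2$. Put

$$\nu=\eta d/N,\qquad d'=(1-\eta)d,\qquad \beta=b/d',\qquad M=d^{\alpha/2+\eta}.$$

Write $G=G^0+G^1$, where $G^1$ has Poisson multiplicities with means $(d'+bs_us_v)/N$. The multiplicities of $G^0$ are Poisson with mean $\nu$, independently of everything else. Let $y_1,\dots,y_n$ be the labels of the $G^1$-neighbors of $u$, listed with multiplicity. Define

$$L_u(t)=\prod_i(1+\beta ty_i),\qquad \psi_u=\frac{\int_{-p}^qL_u(t)\,dt}{pL_u(q)+qL_u(-p)}.$$

**Lemma 2** *Let $U$ be a nonempty set of $O(\ln N)$ pages.*

*(i) If $H$ is a function of $(G^0,G^1)$ with values in $[0,1]$, then*

$$\mathbf E_UH\le2\,\mathbf E\Big[H\prod_{u\in U}\psi_u\Big]+2d|U|^2/N.$$

*(ii) For integers $1\le m_u\le k$, we have $\mathbf E\prod_{u\in U}\psi_u^{m_u}\le2^{|U|}M^{\sum_u(m_u-1)}$.*

**Proof:** (i) Discard the event that $G^1$ has an edge inside $U$, or that $|\sum_{w\notin U}s_w|>N^{2/3}$. It has probability at most $2d|U|^2/N$. Off this event, fix $G^1$ and the labels outside $U$. As a function of the labels in $U$, the probability of $G^1$ is proportional to

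$$\prod_{u\in U}L_u(s_u)\cdot\exp\Big(-\frac bN\sum_{\{u,w\}\cap U\ne\emptyset}s_us_w\Big).$$

The exponential tends to $1$ uniformly as $N\to\infty$. Integrating under the two laws of the labels in $U$ shows that the likelihood ratio is at most $2\prod_{u\in U}\psi_u$.

(ii) First consider an idealized page. Given its label $t$, it has independent Poisson numbers of neighbors with labels $q$ and $-p$, with means $p(d'+btq)$ and $q(d'-btp)$. These means sum to $d'$. Hence $\psi$ is exactly the likelihood ratio of its neighborhood under a uniform label against an ordinary label.

We have $(\ln L)''\ge-\beta^2(1-\beta)^{-2}\sum y_i^2$ on an interval of length $1$. Comparing $\ln L$ with its chord gives

$$\psi\le p^{-1}\exp\Big(\frac{\beta^2\sum y_i^2}{8(1-\beta)^2}\Big).$$

The $j$th moment of $\psi$ under an ordinary label equals its $(j-1)$st moment under a uniform label. By the Poisson generating function, for $j\le k$ this is at most

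$$p^{1-j}\exp\Big((1+o(1))(j-1)\frac{\beta^2d'pq}{8}\Big)\le M^{j-1},$$

because $\beta=o(1)$ and $\beta^2d'pq/8=\alpha\ln d/(2(1-\eta))$.

Now let $\psi_u^\circ$ be computed from the neighbors outside $U$ only. One edge changes $\psi_u$ by a factor of at most $2$. So $\prod\psi_u^{m_u}\le4^{k\,e(U)}\prod(\psi_u^\circ)^{m_u}$, where $e(U)$ counts the $G^1$-edges inside $U$. Given all labels, the first factor is independent of the second, and its mean tends to $1$ uniformly as $N\to\infty$.

Given only the labels outside $U$, the variables $\psi_u^\circ$ are independent. Their first $k$ moments are continuous functions of the two label counts outside $U$, divided by $N$, and are bounded in terms of $d$ and $k$. At $(p,q)$ they equal the idealized moments. So, outside an event of probability exponentially small in $N$, the $j$th moment is at most $\frac32M^{j-1}$. On that event the product of the moments is at most polynomial in $N$. The claim follows. □

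Set

$$\zeta=\frac{2k^2M}{\eta d}<1,\qquad r=1+\Big\lceil\frac{\ln N}{\ln(1/\zeta)}\Big\rceil.$$

**Lemma 3** *For every $I$, we have $X_I\le2\cdot8^rM^2(\sigma/N)^{1-1/k}+2dr^2/N$.*

**Proof:** A Poisson variable $P$ with mean $\nu$ satisfies $\mathbf Ef(P+1)=\mathbf E[f(P)P/\nu]$. Together with Lemma 2(i), this gives

$$X_I\le2N^{-2}\sum_{v\ne u}\mathbf E[X(G,v,u)\Lambda_{vu}]+2dr^2/N,$$

where

$$\Lambda_{vu}=N^{2-r}\sum_{\pi:\,u_1=v,\ u_r=u}\ \prod_{i=1}^r\psi_{u_i}\prod_{i\in I}\frac{G^0(e_i)}\nu .$$

By Hölder's inequality, (1) and $X\le1$, it suffices to prove $\mathbf E\Lambda_{vu}^k\le(8^rM^2)^k$.

Expand $\Lambda_{vu}^k$ as a sum over $k$ sequences. Call a page of a sequence *old* if it occurs in an earlier sequence. Call its edge $e_i$, $i\in I$, *old* if it occurs in an earlier sequence at a position in $I$. For $1\le j\le k$ we have $\mathbf E(P/\nu)^j\le j!\,\nu^{1-j}\le(k/\nu)^{j-1}$. By Lemma 2(ii), the expectation of a term is therefore at most $2^{kr}$ times the product, over its sequences, of

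$$N^{2-r}\,M^{\#\text{old pages}}\,(k/\nu)^{\#\text{old edges}}. \tag{3}$$

For the first sequence, (3) sums to at most $1$. Consider a later sequence, with the earlier ones fixed. Their union has at most $kr$ pages and maximum degree at most $2k$. There are at most $4^r$ ways to specify which positions hold old pages and old edges. Fix one. Suppose it has $a$ old pages, which the old edges join into $c$ blocks, so there are $a-c$ old edges. Both ends of the sequence are old and fixed.

If $c=1$, all pages and edges are old. There are at most $(2k)^{r-1}$ such sequences, and (3) sums to at most $NM\zeta^{r-1}\le M$.

If $c\ge2$, the first and last blocks are anchored at $v$ and $u$. There are at most $(kr)^{c-2}(2k)^{a-c}N^{r-a}$ sequences, and (3) sums to at most

$$M^2\,(krM/N)^{c-2}\,\zeta^{a-c}\le M^2.$$

Therefore $\mathbf E\Lambda_{vu}^k\le2^{kr}(4^rM^2)^{k-1}$, as required. □

**Proof of Theorem 1(a):** Since $\sigma\ge1$, Lemmas 1 and 3 give

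$$pq\operatorname{adv}(\mathcal A)\le(2M^2+3dr^2)\,(16g)^r\,(\sigma/N)^{1-1/k}.$$

Here $(16g)^r\le(16g)^2N^{\ln(16g)/\ln(1/\zeta)}$, and the exponent tends to $1/(2-\alpha-2\eta)$ as $d\to\infty$. Also $\sigma/N=N^{-1/(2-\alpha)-\varepsilon}$. Choose $\eta$ small, $k$ large, and then $d$ large, so that the total exponent of $N$ is below $-\varepsilon/2$. Then $\operatorname{adv}(\mathcal A)\le N^{-\varepsilon/3}$ for large $N$. □

**Remark:** Sensitivity entered only through (1). The lower bound thus holds even for the expected change caused by adding a uniformly random link to the random graph. It covers randomized algorithms, by applying it to their expected output.

## 5 Typical Graphs and Stable Minimizers

We define both algorithms first on graphs close to a typical sample of the model, and then extend them to all graphs. They use only the adjacency matrix $A$ of the underlying simple undirected graph. One link changes at most one edge of $A$.

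### 5.1 Typical Graphs

Fix a new constant $0<\eta<1/10$, and put

$$T=\eta g,\qquad \tau=\frac{g(q-p)}2,\qquad \alpha'=\alpha(1-7\eta)^2,\qquad \rho_0=\max\{d^{-\alpha'/2},1/T\}.$$

Note that $\sqrt d=o(T)$. Given $C$, let $\bar A=(d\,\mathbf 1\mathbf 1^\top+b\,ss^\top)/N$. The *margin* $\mu_v$ is $(As)_v-\tau$ for $v\in C$, and $\tau-(As)_v$ for $v\notin C$. Its mean is close to $g/2$.

**Definition 3** *Let $K$ be a large constant. A pair $(A,C)$ is typical if the following hold.*

*(T1) $\big||C|-pN\big|\le N^{2/3}$.*

*(T2) Every set $S$ with $|S|\le N/d^3$ spans at most $2|S|$ edges, and $\sum_v(\deg v-2d)_+\le N/d^6$.*

*(T3) For nonempty sets $S,S'$, with $t=\max(|S|,|S'|)$,*

$$|\mathbf 1_S^\top(A-\bar A)\mathbf 1_{S'}|\le K\Big(\sqrt{|S||S'|\,d\,\tfrac tN\ln\tfrac{eN}t}+t\ln d\Big).$$

*(T4) $\sum_v(3T-\mu_v)_+\le\rho_0TN$.*

*(T5) If $A'$ is obtained by lowering the weights of edges incident to a set of at most $N/d$ pages, and has weighted degrees at most $3d$, then $\|A'-\bar A\|\le K\sqrt d$.*

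**Lemma 4** *A sample of the model is typical with probability $1-o(1)$.*

**Proof:** (T1) follows from Chebyshev's inequality. Condition on labels that satisfy it. The edges are then independent, with probabilities at most $2d/N$, and $\|\mathbf EA-\bar A\|=O(d^2/N)$.

The expected number of $t$-sets spanning more than $2t$ edges is at most $(e^3d^2t/4N)^t$. The sum over $1\le t\le N/d^3$ tends to $0$. Also $\mathbf E(\deg v-2d)_+=e^{-\Omega(d)}$. This gives (T2).

For $t<N/(2d^3)$, (T3) follows from (T2) applied to $S\cup S'$. For larger $t$, the sum $\mathbf 1_S^\top A\mathbf 1_{S'}$ has independent terms bounded by $2$, and variance at most $4d|S||S'|/N$. Apply Bernstein's inequality with failure probability $(eN/t)^{-3t}$. Then take a union bound over the at most $(eN/t)^{2t}$ pairs, noting that $\ln(eN/t)=O(\ln d)$.

For (T4), put $\theta=(g/2-3T)/(dpq)=o(1)$. Then $\ln\mathbf Ee^{-\theta\mu_v}\le-\theta g/2+(1+o(1))\theta^2dpq/2$. Hence

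$$\mathbf E(3T-\mu_v)_+\le\theta^{-1}\mathbf Ee^{\theta(3T-\mu_v)}\le T\,d^{-\alpha(1-6\eta)^2/2+o(1)}=o(\rho_0T),$$

and Markov's inequality applies.

For (T5) we use [12, Theorem 2.1], which states the following. Suppose the edges are independent, with largest probability $d_1/N$. With probability at least $1-1/N$, every $A'$ obtained by lowering weights at a set of at most $10N/d_1$ vertices satisfies $\|A'-\mathbf EA\|=O(\sqrt{d_1}+\sqrt{d_2})$, where $d_2$ is its maximum degree. Here $d_1\le2d$. □

Define the *energy* of a set $S$ by

$$\Phi_A(S)=-\tfrac12x^\top Ax+\tau|S|,\qquad\text{where } x=\mathbf 1_S-p\mathbf 1.$$

It is submodular: $\Phi_A(S\cap S')+\Phi_A(S\cup S')\le\Phi_A(S)+\Phi_A(S')$. Changing the edge $uv$ adds a function of $S\cap\{u,v\}$ whose oscillation (maximum minus minimum) is at most $1$.

Let $(A,C)$ be typical, and write $y=\mathbf 1_S-\mathbf 1_C$ and $\ell=|S\triangle C|$. Expanding gives

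$$\Phi_A(S)-\Phi_A(C)=\sum_{v\in S\triangle C}\mu_v-\tfrac12y^\top Ay. \tag{4}$$

By (T3), $|y^\top(A-\bar A)y|=O(\sqrt d\,\ell)$ and $|y^\top(A-\bar A)s|=O(\sqrt d\,N)$. With (T4), we obtain

$$\Phi_A(S)-\Phi_A(C)\ge(3T-O(\sqrt d))\,\ell-\rho_0TN-\frac{d\langle\mathbf 1,y\rangle^2+b\ell^2}{2N}. \tag{5}$$

**Lemma 5** *If $(A,C)$ and $(A',C')$ are typical, and $A,A'$ differ in at most $4N$ edges, then $|C\triangle C'|\le2\rho_0N$.*

**Proof:** The sum of $\Phi_A(C')-\Phi_A(C)$ and $\Phi_{A'}(C)-\Phi_{A'}(C')$ is at most $4N$. By symmetry, assume that the first is at most $2N$, and take $S=C'$.

By (T1), $\langle\mathbf 1,y\rangle=O(N^{2/3})$ and $\langle s,y\rangle=-\ell/2+O(N^{2/3})$. Also $\bar As-gs$ has entries $O(dN^{-1/3})$. So (4) equals

$$\frac{g\ell}2-\frac{b\ell^2}{8N}+O(\sqrt d\,N).$$

Since $\ell\le2pN+2N^{2/3}$, this is at least $(\frac12-\frac1{4q})g\ell-O(\sqrt dN)$. As $q>1/2$, it follows that $b\ell/N=O(\sqrt d)$. Now (5) gives $2N\ge2T\ell-\rho_0TN-N$. Since $1/T\le\rho_0$, we get $\ell\le2\rho_0N$. □

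### 5.2 Two Tools

A *$k$-witness* for $A$ is a typical pair $(A_0,C)$ such that $A_0$ differs from $A$ in at most $k$ edges.

**Lemma 6** *Let $k\ge1$ be an integer. Let $f(A)\in[0,1]^N$ be defined whenever $A$ has a $k$-witness, and commute with renaming the pages. Suppose $\|f(A)-f(A')\|_1\le\sigma$ whenever $A,A'$ differ in one edge and share a $k$-witness. Then some label-independent algorithm agrees with $f$ on the graphs of typical pairs, and has sensitivity at most $\sigma+N/k$.*

**Proof:** Let $\delta(A)$ be the edit distance from $A$ to the nearest graph of a typical pair. Output $(1-\delta(A)/k)f(A)$ if $\delta(A)\le k$, and zero otherwise. If two adjacent graphs both have $\delta\ge k$, both outputs vanish. Otherwise they share a $k$-witness, and their scalar factors differ by at most $1/k$. □

A minimizer of the energy can jump when one edge changes. The next lemma shows that an average of minimizers cannot.

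Fix a ball $\mathcal B=\{S:|S\triangle S_0|\le R\}$ and a closed interval $I$. Call a set function $\Phi$ *confined* if

$$\Phi(S)+\lambda|S|>\Phi(S_0)+\lambda|S_0|+6$$

for all $\lambda\in I$ and all $S\in\mathcal B$ with $|S\triangle S_0|>R/4$.

**Lemma 7** *Let $\Phi$ be submodular and confined. For $\lambda\in I$, the function $\Phi(S)+\lambda|S|$ has a largest minimizer $S(\lambda)$ in $\mathcal B$, and these sets shrink as $\lambda$ grows. Define*

$$\operatorname{avg}(\Phi)=\frac1{|I|}\int_I\mathbf 1_{S(\lambda)}\,d\lambda.$$

*Suppose that $\Phi'$ is also submodular and confined, and that $\Phi'-\Phi$ is a function of $S\cap\{u,v\}$ with oscillation at most $3$. Then $\|\operatorname{avg}(\Phi)-\operatorname{avg}(\Phi')\|_1\le15/|I|$.*

**Proof:** Let $\Psi(S)=\Phi(S)+3|S\cap\{u,v\}|$. Consider the functions obtained by adding $\lambda|S|$, $\lambda\in I$, to $\Phi$, $\Phi'$ or $\Psi$. They are submodular, and all their minimizers in $\mathcal B$ lie within $R/4$ of $S_0$. The union and intersection of two such minimizers therefore lie in $\mathcal B$.

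Let $\Theta_1,\Theta_2$ be two of these functions, with $\Theta_2-\Theta_1$ nondecreasing, and let $S_i$ minimize $\Theta_i$. Then

$$0\le\Theta_2(S_1\cap S_2)-\Theta_2(S_2)\le\Theta_1(S_1\cap S_2)-\Theta_1(S_2)\le\Theta_1(S_1)-\Theta_1(S_1\cup S_2)\le0.$$

So $S_1\cup S_2$ minimizes $\Theta_1$. Taking $\Theta_1=\Theta_2$ shows that largest minimizers exist. In general, the largest minimizer of $\Theta_1$ contains that of $\Theta_2$.

The differences $\Psi-\Phi$ and $\Psi-\Phi'$ are nondecreasing, with oscillations at most $6$ and $9$. In particular $\operatorname{avg}(\Phi)\ge\operatorname{avg}(\Psi)$ in every coordinate. The minimum value $V_\Phi(\lambda)$ is piecewise linear, with derivative $|S(\lambda)|$ almost everywhere. Hence

$$|I|\cdot\|\operatorname{avg}(\Phi)-\operatorname{avg}(\Psi)\|_1=\int_I(V_\Phi-V_\Psi)'\,d\lambda\le6,$$

because $V_\Phi-V_\Psi$ stays between the minimum and the maximum of $\Phi-\Psi$. The same argument gives $9$ for $\Phi'$. □

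## 6 The Cut-Averaging Algorithm

Let $\alpha>1$. Choose $\eta$ with $\alpha'>1$, so that $\rho_0=1/T$. In this regime the community lies in a deep well of the energy. The algorithm averages the minimizers in that well.

Given $A$ with a $2N$-witness $(A_0,C)$, take

$$S_0=C,\qquad R=N/\sqrt d,\qquad I=[-T,T],\qquad f(A)=\operatorname{avg}(\Phi_A).$$

**Proof of Theorem 1(b):** For $S\in\mathcal B$, the last fraction in (5) is at most $\sqrt d\,\ell$. Apply (5) to $A_0$, and allow for the $2N$ changed edges. For $\lambda\in I$ we get

$$\Phi_A(S)+\lambda|S|-\Phi_A(C)-\lambda|C|\ge T\ell-3N.$$

Since $N/T=o(R)$, the function $\Phi_A$ is confined, and all minimizers lie within $3N/T$ of $C$.

If $(A_1,C')$ is another witness, Lemma 5 gives $|C\triangle C'|\le2N/T$. The minimizers in each of the two balls then belong to the other ball, so the two balls have the same minimizers. Thus $f(A)$ does not depend on the witness, and it commutes with renaming.

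By Lemmas 6 and 7, we obtain an algorithm with sensitivity at most $15/(2T)+1/2\le1$. By Lemma 4, its error is at most $3/T+o(1)\le\varepsilon$. □

## 7 The Abstention Algorithm

Let $\alpha\le1$, so that $\rho_0=d^{-\alpha'/2}$. We now use a mutually reinforcing vote. Each page votes according to its neighbors, but abstains if their votes are balanced, or if too many of them abstain. The second rule limits the number of pages to which a page can pass on a perturbation, even in an adversarial part of the graph.

Throughout this section, witnesses are $k$-witnesses with $k=\lfloor N/d^6\rfloor$.

### 7.1 Cleaning the Graph

We first remove high degrees and small dense clusters, in a stable way. Let $K'$ be a large constant. A nonnegative symmetric matrix $\hat A$ with zero diagonal is *clean* for a typical pair $(A_0,C)$ if:

- its row sums are at most $3d$, and $\sum_{u,v}|\hat A_{uv}-(A_0)_{uv}|\le N/d^4$;
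- the matrix $Z=\hat A-\bar A$ has $\|Z\|\le K'\sqrt d$, and satisfies the bound of (T3) with constant $K'$.

The clean matrices for a given pair form a convex set.

**Lemma 8** *There is a map $A\mapsto\hat A$ on graphs with a witness, commuting with renaming, such that $\hat A$ is clean for every witness of $A$. If two such graphs differ in one edge, then $\sum_{u,v}|\hat A_{uv}-\hat A'_{uv}|=O(d)$.*

**Proof:** Let $e_A(S)$ count the edges inside $S$. Apply Lemma 7 to the submodular function

$$\Theta_A(S)=-e_A(S)-\sum_{v\in S}(\deg_Av-2d)_+,$$

with $S_0=\emptyset$, $R=N/d^3$ and $I=[3,4]$. By (T2), $\Theta_A(S)+\lambda|S|\ge|S|-4N/d^6$ on the ball. So $\Theta_A$ is confined, and $|S(\lambda)|\le4N/d^6$. Put

$$c=\operatorname{avg}(\Theta_A),\qquad \hat A_{uv}=A_{uv}(1-c_u)(1-c_v).$$

We have $c=1$ on $S(4)$, and $c=0$ outside $S(3)$.

If $Y$ is disjoint from $S(4)$ and $|Y|\le N/(2d^3)$, comparing $S(4)$ with $S(4)\cup Y$ gives $-\Theta_A(Y)\le4|Y|$. Hence pages outside $S(4)$ have degree at most $2d+4$, and

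$$\text{every set $Y$ with $|Y|\le N/(2d^3)$ spans at most $4|Y|$ edges of the support of $\hat A$.} \tag{6}$$

The degrees in $S(3)$ sum to $O(N/d^5)$, so the first condition for cleanness holds. The bound of (T3) is inherited from $A_0$ when $t\ge N/(4d^3)$, and follows from (6) for smaller $t$.

To bound $\|Z\|$, split $\hat A$ into its part on the edges of $A_0$ and the remainder. The first part differs from $A_0$ only on edges incident to a set of at most $|S(3)|+2k$ pages, so (T5) applies to it. The remainder is supported on at most $2k$ pages. By (6), repeatedly removing a page of least degree orients it with out-degrees at most $8$. It is thus the sum of a matrix and its transpose, where the matrix has row sums at most $8$ and column sums at most $3d$. Its norm is at most $2\sqrt{24d}$.

Finally, changing the edge $uv$ changes $\Theta_A$ by a function of $S\cap\{u,v\}$ with oscillation at most $3$. So $\|c-c'\|_1\le15$. A page at which $c$ and $c'$ differ has degree at most $2d+5$ in both graphs. This gives the last claim. □

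For a clean matrix, define

$$B=\hat A-\frac dN\mathbf 1\mathbf 1^\top=\frac bNss^\top+Z.$$

**Lemma 9** *Let $\hat A$ be clean and $D\ge1$. Suppose that $|U|\le DN/d$, and that $\sum_{u\in U}\hat A_{uv}\le D$ for all $v\in U$. Then $\|B_{U\times U}\|\le\sqrt D\,\ln^2d$.*

**Proof:** If $D\ge d$, use $\|B\|=O(\sqrt{d\ln d})$. Otherwise, take $S,S'\subseteq U$ with sizes $t\ge t'\ge1$. By cleanness and $t/N\le D/d$,

$$|\mathbf 1_S^\top B\mathbf 1_{S'}|=O\big(\sqrt{tt'D\ln d}+t\ln d\big).$$

The rank-one part, which is at most $btt'/N$, is included in the first term. The rows of $B_{U\times U}$ have $L_1$ norm at most $2D$, so the same quantity is at most $2Dt'$. Since $\min(t\ln d,Dt')\le\sqrt{tt'D\ln d}$, it is $O(\sqrt{tt'D\ln d})$.

We now use [1, Lemma 3.3]. Suppose a symmetric matrix $H$ with zero diagonal has rows of $L_1$ norm at most $a_1$, and $|\mathbf 1_S^\top H\mathbf 1_{S'}|\le a_2\sqrt{|S||S'|}$ for all disjoint $S,S'$, where $a_2\le a_1$. Then $\|H\|=O(a_2(1+\ln(a_1/a_2)))$. Take $a_1=2d$ and $a_2$ of order $\sqrt{D\ln d}$. The diagonal of $B$ adds only $d/N$. □

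### 7.2 The Iteration

Put

$$\rho=\rho_0\ln d,\qquad m=d\rho,\qquad \kappa=\lceil1/\eta\rceil,\qquad L=2(\kappa+1)/T.$$

Since $\alpha'<1$, we have $m\ge T$. A *state* $\omega=(x,a)$ gives each page a vote $x_v$ and an abstention level $a_v$. For such vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are formed from the Euclidean lengths of the $N$ pairs. Page $v$ receives the input $(B\omega)_v=((Bx)_v,(Ba)_v)$.

For an input $(h,n)$, define the *doubt* and the *response* by

$$z=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{|h-\tau|}T,\ \frac nm-1\Big\}\Big\},\qquad \varphi(h,n)=\big((1-z^{\kappa+1})\chi(h),\ z^{\kappa+1}\big).$$

Here $\chi(h)=q$ for $h>\tau$, and $\chi(h)=-p$ otherwise. The response is continuous, because $z=1$ at $h=\tau$. On any convex set its Lipschitz constant is at most $\sqrt2(\kappa+1)T^{-1}\sup z^\kappa$. It is constant where $n>2m$. Thus $\varphi$ is $L$-Lipschitz everywhere, and is $Lw(h,n)$-Lipschitz in a neighborhood of $(h,n)$, where

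$$w(h,n)=\max\{z^\kappa,1/d\}\cdot\mathbf 1[n\le2m]. \tag{7}$$

One iteration is the map $\Gamma(\omega)_v=\varphi((B\omega)_v)$.

**Lemma 10** *Let $\hat A$ be clean for $(A_0,C)$, let $\omega^*=(s,0)$, and let $\Omega=\{\omega:\|\omega-\omega^*\|_2^2\le\rho N\}$. Then $\Gamma$ maps $\Omega$ into itself, and is $\frac12$-Lipschitz there. Its unique fixed point in $\Omega$ agrees with $\omega^*$ on all but $o(\rho N)$ pages.*

**Proof:** For $\omega\in\Omega$,

$$B\omega-(A_0s,0)=(Bs-A_0s,0)+\frac bNss^\top(\omega-\omega^*)+Z(\omega-\omega^*).$$

The first term has $L_1$ norm at most $N$. Each entry of the second has length at most $b\sqrt\rho=o(T)$. The third has squared $L_2$ norm $O(d\rho N)$. So the left side has length at most $T$ on all but $O(N/T+d\rho N/T^2)=o(\rho N)$ pages. By (T4), all but $\rho_0N=o(\rho N)$ pages have margin at least $2T$ in $A_0$. A page with both properties has doubt $0$ and response $(s_v,0)$.

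Every response is within distance $\sqrt2$ of $(s_v,0)$, so $\Gamma(\omega)\in\Omega$. For $\omega,\omega'\in\Omega$, the images differ on a set of at most $\rho N$ pages. The rows of $B$ in this set form a matrix of norm at most $\|Z\|+b\sqrt\rho$. Finally, $L(\|Z\|+b\sqrt\rho)=o(1)$. □

Given $A$ with a witness, clean it, take this fixed point $(x,a)$, and set

$$f(A)=x+p\mathbf 1\in[0,1]^N.$$

The map $\Gamma$ does not depend on the witness. By Lemma 5, the communities of two witnesses differ on $o(\rho N)$ pages. The fixed point for one therefore lies in the set $\Omega$ of the other. So $f(A)$ does not depend on the witness, and it commutes with renaming.

### 7.3 Sensitivity of the Fixed Point

At the fixed point, let $w_v$ be the value of (7) at the input of $v$. Let $W=\operatorname{diag}(w)$ and $m'=4d^\eta m$. Call $v$ *active* if $w_v>0$.

**Lemma 11** *Every vector $y$ supported on active pages satisfies $\|WBy\|_1\le2m'\|y\|_1$. Moreover, $\|W^{1/2}BW^{1/2}\|\le\sqrt{m'}\ln^4d$.*

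**Proof:** If $z^\kappa\ge1/d$, then $z\ge d^{-\eta}$. Hence $w_v\le d^\eta a_v+1/d$. By Lemma 10, $\sum_va_v\le\rho N$. An active page has $(Ba)_v\le2m$, and so $(\hat Aa)_v\le3m$. It follows that

$$\sum_uw_u\le m'N/d,\qquad\text{and}\qquad(\hat Aw)_v\le m'\quad\text{for every active }v. \tag{8}$$

Each active column of $WB$ thus has $L_1$ norm at most $2m'$. This proves the first claim.

For $0<t<1$, let $U_t=\{v:w_v>t^2\}$, let $P_t$ be the projection onto these coordinates, and let $\bar t=\max(t,d^{-1/2})$. Every page of $U_t$ has $w_v\ge\bar t^{\,2}$. By (8), Lemma 9 applies to $U_t$ with $D=m'/\bar t^{\,2}$. The sets $U_t$ are nested, and $W^{1/2}=\int_0^1P_t\,dt$. Therefore

$$\|W^{1/2}BW^{1/2}\|\le2\int_0^1\|P_tBP_t\|\,dt\le\sqrt{m'}\,(2+\ln d)\ln^2d.\qquad\square$$

**Proof of Theorem 1(c):** Let $A,A'$ differ in one edge and share a witness. The matrices $(1-t)\hat A+t\hat A'$, $0\le t\le1$, are clean for that witness. Let $B_t$ and $\omega(t)$ be the corresponding centered matrices and fixed points. The contraction in Lemma 10 is uniform, so $\omega(t)$ is continuous.

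Fix $t$, and let $W$ be the weight matrix at $\omega(t)$. Take $t'$ close to $t$, and put $\Delta=\omega(t')-\omega(t)$. The inputs at the two fixed points differ by $B_t\Delta+(B_{t'}-B_t)\omega(t')$. By the local Lipschitz bound (7), there is a block diagonal matrix $Q$, with one $2\times2$ block of norm at most $1$ for each page, such that

$$\Delta=J\Delta+y,\qquad J=LQWB_t,\qquad y=LQW(B_{t'}-B_t)\omega(t').$$

Both $\Delta$ and $y$ are supported on active pages. By Lemma 8, $\|y\|_1=O(d)|t'-t|$.

On active pages, $1/d\le w_v\le1$ and $J=W^{1/2}(LQW^{1/2}B_tW^{1/2})W^{-1/2}$. Lemma 11 gives

$$\|J^jy\|_1\le\theta_1^j\|y\|_1,\qquad\|J^jy\|_2\le\sqrt d\,\theta_2^j\|y\|_2,$$

and the same bounds hold for $\Delta$ in place of $y$. Here

$$\theta_1=2Lm'=d^{(1-\alpha')/2+\eta+o(1)},\qquad\theta_2=L\sqrt{m'}\ln^4d=d^{-\alpha'/4+\eta/2+o(1)}.$$

For small $\eta$ and large $d$, we have $\theta_1\ge2$ and $\theta_2\le1/2$. So a perturbation may grow in $L_1$, but it decays in $L_2$. In particular $\Delta=\sum_{j\ge0}J^jy$. Using $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt N\|\cdot\|_2$, and summing the geometric series on each side of the point where the two bounds meet, we obtain

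$$\|\Delta\|_1\le\sum_{j\ge0}\min\{\theta_1^j,\sqrt{dN}\,\theta_2^j\}\,\|y\|_1\le4(dN)^{\gamma'}\|y\|_1,$$

where

$$\gamma'=\frac{\ln\theta_1}{2\ln(\theta_1/\theta_2)}=\frac{1-\alpha'+2\eta}{2-\alpha'+2\eta}+o(1).$$

This holds for every $t$ and all $t'$ close enough to $t$, with the same constant. Hence $\|f(A)-f(A')\|_1=O(d)(dN)^{\gamma'}$.

Choose $\eta$ small, and then $d$ large, so that $\gamma'\le\gamma+\varepsilon/2$. Lemma 6 gives an algorithm with sensitivity $O(d)(dN)^{\gamma'}+O(d^6)\le N^{\gamma+\varepsilon}$. By Lemmas 4 and 10, its error is $o(1)$. □

## 8 Rank Stability and Locality

The rank distance $d_r$ of [2] between two linear orders is the number of pairs that they order differently, divided by $N$. A *ranking algorithm* maps a graph and a random seed to a linear order. Its *rank sensitivity* is the maximum, over graphs that differ in one link, of the expected rank distance under a common seed. Its *accuracy* is the expected number of pairs in which a member of $C$ is ranked above a non-member, divided by $pqN(N-1)$. A random order has accuracy $1/2$.

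**Corollary 1** *Fix $p,\alpha,\varepsilon$ as in Theorem 1, and let $d$ and then $N$ be sufficiently large. If $\alpha<1$, every ranking algorithm with rank sensitivity at most $N^{\gamma-\varepsilon}$ has accuracy at most $1/2+\varepsilon$. Accuracy at least $1-\varepsilon$ is attainable with rank sensitivity at most $N^{\gamma+\varepsilon}$ if $\alpha\le1$, and at most $2$ if $\alpha>1$.*

**Proof:** Given a ranking algorithm, let the weight of $v$ be the expected number of pages below it, divided by $N$. The sensitivity of these weights is at most twice the rank sensitivity. Counting pairs shows that their advantage is $(1-1/N)(\text{accuracy}-1/2)$. Apply Theorem 1(a) with $\varepsilon/2$.

Conversely, sort the pages by $\mathcal A(G)_v+\xi_v$, where the $\xi_v$ are independent and uniform on $[0,1/2]$. If the weights change by $\Delta$, the pair $u,v$ is reversed with probability at most $2(|\Delta_u|+|\Delta_v|)$. The expected rank distance is thus at most $2\|\Delta\|_1$. A member and a non-member are ordered correctly if both weights differ from $\mathbf 1_C$ by less than $1/4$. Apply Theorem 1(b) or (c) with a smaller $\varepsilon$. □

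Say that an algorithm has *radius $R$* if the weight of $v$ depends only on the isomorphism type of its rooted neighborhood of radius $R$, following links in both directions.

**Corollary 2** *Let $0<p<1/2$ and $\alpha>1$, and let $d$ be sufficiently large. For every fixed $R$ and all large $N$, the Cut-Averaging algorithm is at expected $L_1$ distance at least $pN/2$ from every algorithm of radius $R$.*

**Proof:** Explore the neighborhood of $v$. In the limit, each page has a Poisson number of new neighbors with mean $d$, whatever its label, and the links have independent uniform directions. So the laws of the neighborhood given $v\in C$ and given $v\notin C$ converge in total variation to the same limit. The advantage of an algorithm of radius $R$ therefore tends to $0$ as $N\to\infty$. The Cut-Averaging algorithm has advantage at least $3/4$. Finally, the advantages of two algorithms differ by at most their expected $L_1$ distance divided by $pN$. □

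Thus label-independence and sensitivity $1$ on all graphs do not force an algorithm to have bounded radius, even approximately.

## 9 Summary

For a planted community with equal expected degrees, we determined the optimal exponent of sensitivity in the limit of large constant degree. It decreases from $1/2$ to $0$ as $\alpha$ grows from $0$ to $1$, and beyond that point sensitivity $1$ suffices. In this model, polynomial sensitivity is unavoidable for weak communities, and avoidable for strong ones.

Several questions remain. Our algorithms search for a witness, and we do not know whether the same bounds can be reached in polynomial time. We have not required monotonicity in the sense of [2]. It would also be interesting to locate the threshold for a fixed degree, to describe the behavior near $\alpha=1$, and to treat several communities or heavy-tailed degrees.

## References

[1] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26, 2006.

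[2] A. Borodin, G. O. Roberts, J. S. Rosenthal, and P. Tsaparas. Finding authorities and hubs from link structures on the World Wide Web. Manuscript, November 2001. Preliminary version in *WWW*, 2001.

[3] F. Caltagirone, M. Lelarge, and L. Miolane. Recovering asymmetric communities in the stochastic block model. *IEEE Transactions on Network Science and Engineering*, 5, 2018.

[4] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 84, 2009.

[5] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78, 1980.

[6] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer. Robust recovery for stochastic block models. arXiv:2111.08568, 2021.

[7] D. Donato, S. Leonardi, and P. Tsaparas. Stability and similarity of link analysis ranking algorithms. *Internet Mathematics*, 3:479–507, 2006.

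[8] N. Fleming and Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.

[9] L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7, 1997.

[10] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.

[11] J. Kleinberg. Authoritative sources in a hyperlinked environment. *Journal of the ACM*, 46, 1999.

[12] C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51, 2017. arXiv:1506.00669.

[13] R. Lempel and S. Moran. Rank-stability and rank-similarity of link-based Web ranking algorithms in authority-connected graphs. *Information Retrieval*, 8, 2005.

[14] Q. C. Liu, G. Velegkas, Y. Yoshida, and F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938, 2024.

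[15] L. Massoulié. Community detection thresholds and the weak Ramanujan property. In *STOC*, 2014.

[16] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

[17] E. Mossel, J. Neeman, and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 38, 2018.

[18] A. Y. Ng, A. X. Zheng, and M. I. Jordan. Link analysis, eigenvectors and stability. In *IJCAI*, 2001.

[19] P. Peng and Y. Yoshida. Average sensitivity of spectral clustering. arXiv:2006.04094, 2020.

[20] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[21] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248, 2019.

[22] X. Yu and I. Zadik. Stable algorithms lower bounds for estimation. arXiv:2603.22192, 2026.
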